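# Game-Based Verification of Hyperproperties Beyond $k$ Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beutner and Finkbeiner verify $\forall^*\exists^*$ hyperproperties by a game that searches, within a predicate abstraction, for an alignment of program copies and a witness strategy. The game uses one copy per trace quantifier. Duplicating a quantifier does not change the meaning of a formula. We show that every additional copy nevertheless makes the game strictly stronger, and that no predicates with decidable satisfiability can replace it.

We determine exact thresholds for two families of terminating linear-arithmetic programs, where specifications are observed at termination and no ghost code is added. A 2-safety property that compares a forward and a backward pass over $n$ blocks is provable with $a$ copies of one program and $b$ of the other exactly when $n\le 2\binom{a+b}{a}-2$. A $\forall\exists$ refinement that moves $n$ choices to the start of a program needs exactly $n$ universal copies, however many existential copies are available. The upper bounds use quantifier-free linear predicates. The lower bounds hold for every decidable theory with numerals. For one fixed pair of programs, no number of copies suffices in any such theory. Decidability is essential: with predicates that are merely computable, two copies of each program prove every true 2-safety specification of this form.

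## 1 Introduction

The usual way to prove a property of $k$ executions is to run $k$ program copies side by side [3]. The copies may be interleaved freely, and a good interleaving, called a *reduction*, often admits a simple invariant [10, 16]. Beutner and Finkbeiner [4] extend this approach to $\forall^*\exists^*$ properties. In their game, a verifier schedules the copies and resolves the choices of the existential ones, all within a finite predicate abstraction. They prove the method sound, observe that it must balance clairvoyance against abstraction, and propose automatic refinement of the predicates as future work.

We ask how far better predicates can take this method. Consider the programs in Fig. 1. The routine `Check` tests a guess by a long computation, clears a flag $\mathit{ok}$ if it rejects, and then erases the guess.

```
Late_n:                        Early_n:
  x, r ← ⋆ℕ                      x, r, g_1, …, g_n ← ⋆ℕ
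  for i = 1, …, n:               for i = 1, …, n:
    g_i ← ⋆ℕ                       Check(i, g_i)
    Check(i, g_i)
```
*Fig. 1. Two programs that differ only in when they guess. The symbol ⋆ denotes a nondeterministic choice.*

Writing $\pi\equiv\rho$ for equality of final states, the refinement
$$\psi_n \;=\; \forall^{\mathtt{Late}_n}\pi.\ \exists^{\mathtt{Early}_n}\rho.\ \ \mathit{ok}_\pi\rightarrow \pi\equiv\rho$$
holds, since $\rho$ can repeat the choices of $\pi$. To learn these choices, the verifier would like to run $\pi$ first. To prove that the checks succeed, it would like to run both copies in lock-step. We show that for $n\ge2$, no decidable theory resolves this conflict.

### 1.1 Verification Beyond $k$ Copies

The formula $\psi_n$ is equivalent to
$$\forall\pi_1\ldots\forall\pi_n.\ \exists\rho.\ \ (\pi_1\equiv\dots\equiv\pi_n)\rightarrow(\mathit{ok}_{\pi_1}\rightarrow\pi_1\equiv\rho),$$
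and the unchanged game proves this formula with linear predicates. The verifier parks $\pi_i$ just after its $i$th guess and lets $\rho$ copy all $n$ guesses. It then aligns the $i$th check of $\rho$ with that of $\pi_i$.

The number of copies is therefore a resource of the proof, separate from the arity of the property and from the choice of predicates. We determine exactly how much of it is needed, both for $\psi_n$ and for a family of 2-safety properties.

### 1.2 Contributions and Structure

After an overview (Section 2) and preliminaries (Section 3), we define quantifier duplication (Section 4). We then construct the routine `Check`, whose result is hidden from all decidable sets of predicates (Section 5). We use it to obtain exact bounds for $k$-safety (Section 6) and beyond (Section 7).

**Contributions.** For unmodified programs and specifications observed at termination, we prove the following.

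- With computable predicates, two copies of each program make the game complete for 2-safety (Theorem 1).
- With decidable predicates, the number of copies induces a hierarchy that is strict at every level, already for 2-safety. Our example has an exact binomial threshold (Theorem 2).
- One fixed, true 2-safety property lies outside this entire hierarchy (Corollary 2).
- With decidable predicates, $\psi_n$ needs exactly $n$ universal copies, and existential copies do not help (Theorem 3).

## 2 Overview: Copies as a Resource

### 2.1 Copies for Binary Search

Suppose one program adds $n$ checked bits modulo 2 from left to right, and another adds them from right to left. The verifier can compare two guesses for the same bit by running their checks in lock-step. Two copies moving in opposite directions meet in at most one block. This suggests that $a$ forward and $b$ backward copies can handle only $ab$ bits.

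An adaptive reduction does exponentially better. It assumes that the totals differ and searches for a bit that explains the difference. When two copies meet, their partial sums reveal a side that contains such a bit. One of the two has already passed that side and is lost, while the other can continue. The number of bits that can be handled thus obeys a Pascal-like recurrence. We prove that this search is optimal.

### 2.2 Why Predicates Cannot Replace Copies

Our checks simulate a machine whose index $x$ is an input. If satisfiability is decidable, this machine can search the verifier's winning region for a state with its own index as input. By the recursion theorem, it can then choose the outputs that are worst for the verifier in that state.

The difficulty is that the state it finds may be unreachable. Copies that are paused inside a check may hold arbitrary intermediate data and so produce wrong results. We overcome this by repeating the simulation and taking a majority vote. Arbitrary data spoils only the repetition in progress, whereas a lock-step proof covers all repetitions.

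## 3 Preliminaries

**Programs and Specifications.** A *program* is a symbolic transition system with finitely many variables over $\mathbb N$ or $\{0,1\}$, one initial state, and a total step relation in linear arithmetic. It has a location $\mathit{end}$ at which it stutters. A *specification* has one of the forms
$$\forall^P\pi.\,\forall^Q\rho.\ \theta(\pi,\rho)\qquad\text{or}\qquad\forall^P\pi.\,\exists^Q\rho.\ \theta(\pi,\rho),$$
where $\theta$ is a linear-arithmetic formula. These are OHyperLTL formulas [4] with observation formula $\mathit{pc}=\mathit{end}$. Thus the quantifiers range over terminating traces, and $\theta$ is evaluated on their final states.

**The Verification Game.** We recall the game of [4] for formulas of this kind with any $\forall^*\exists^*$ prefix. There is one copy per quantifier. A *state* assigns values to the variables of all copies, and it is *final* if all copies are at $\mathit{end}$.

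Let $\mathcal P$ be a finite set of predicates on states. As in [4], the initial conditions, the observation formulas and the body must be Boolean combinations of $\mathcal P$. An *abstract state* is a class of states that satisfy the same predicates.

In an abstract state $\hat s$, the verifier picks a non-empty set $M$ of unfinished copies and a *valid restriction* $A$. This is a set of abstract states with the following property: for every state in $\hat s$ and all steps of the universal copies in $M$, some steps of the existential copies in $M$ lead into $A$. The refuter then picks the next abstract state from $A$.

When a final state is reached, the verifier wins iff the body holds. It also wins every play that never reaches a final state. This is the game $\mathcal G^{\forall\exists}$ of [4], which subsumes their game $\mathcal G^\forall$. We omit its automaton, which here only evaluates the body once.

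A formula is *provable with* $\mathcal P$ if the verifier wins. In that case, let $W$ be the union of its winning abstract states. Then:

- **(W1)** $W$ contains the initial state.
- **(W2)** Every final state in $W$ satisfies the body.
- **(W3)** For every other state in $W$, there is a non-empty set $M$ of unfinished copies such that, for all steps of the universal copies in $M$, some steps of the existential copies in $M$ lead into $W$.

A *$W$-run* starts in a state of $W$ and applies (W3) repeatedly, with the universal steps chosen by us. If the programs terminate from every state, it reaches a final state in $W$.

For upper bounds, we describe strategies through the assertions they maintain. The set $\mathcal P$ then contains the finitely many atoms of these assertions and of the program guards. The strategies may use memory, since safety games are positionally determined.

**Decidable Predicates.** We call $\mathcal P$ *decidable* if satisfiability is decidable for Boolean combinations of predicates in $\mathcal P$ and equations "variable = numeral". This holds for predicates from any decidable theory with numerals, such as Presburger or Büchi arithmetic, with arbitrary quantifiers. We call $\mathcal P$ *computable* if its predicates can be evaluated on a given state, which is a weaker requirement.

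**The Recursion Theorem.** Let $F_0,F_1,\dots$ be a standard numbering of the partial computable functions. Kleene's recursion theorem [15] states that for every computable $G:\mathbb N^2\to\mathbb N$ there is an $e$ with $F_e(i)=G(e,i)$ for all $i$.

## 4 Duplicated Quantifiers

Let $a,b\ge1$. For $\varphi=\forall^P\pi.\forall^Q\rho.\,\theta$ we define
$$\varphi^{a,b}=\forall^P\pi_1\ldots\pi_a.\ \forall^Q\rho_1\ldots\rho_b.\ \Big(\bigwedge_i\pi_i\equiv\pi_1\wedge\bigwedge_j\rho_j\equiv\rho_1\Big)\rightarrow\theta(\pi_1,\rho_1).$$
For $\varphi=\forall^P\pi.\exists^Q\rho.\,\theta$ we define
$$\varphi^{a,b}=\forall^P\pi_1\ldots\pi_a.\ \exists^Q\rho_1\ldots\rho_b.\ \Big(\bigwedge_i\pi_i\equiv\pi_1\Big)\rightarrow\bigvee_j\theta(\pi_1,\rho_j).$$
We call the left side of the implication the *premise*. In both cases $\varphi^{a,b}$ is equivalent to $\varphi$: it clearly follows from $\varphi$, and it yields $\varphi$ when duplicated universal quantifiers are instantiated with the same trace. The method of [4] is the case $a=b=1$.

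*Remark 1.* No other body does better. Suppose that replacing the body of $\varphi^{a,b}$ by a state formula $\chi$ gives a formula that entails $\varphi$ on all pairs of transition systems. Take a final state that satisfies $\chi$ and the premise, and apply the entailment to the systems whose only traces stutter in its components. This shows that $\chi$ implies the body of $\varphi^{a,b}$ on final states. Our lower bounds use the game only through (W1)–(W3), so they also apply to $\chi$.

**The Power of Duplication.** Computable invariants do not suffice for Hoare logic [2, 6]. After duplication they do suffice for the game, because one copy can bound the search that certifies another.

**Theorem 1.** *For every true specification $\varphi=\forall^P\pi.\forall^Q\rho.\,\theta$, the formula $\varphi^{2,2}$ is provable with computable predicates.*

*Proof.* Group the copies into the pairs $(\pi_1,\rho_1)$ and $(\pi_2,\rho_2)$. A pair takes a step by moving its first unfinished member. The *size* of a pair is the largest value of its variables.

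Let $I$ state that both pairs are reachable along paths whose sizes never exceed the larger of the two current sizes. Only finitely many states have a given size, so $I$ is computable. It holds initially.

While neither pair has finished, the verifier moves a pair of minimal size. The larger size cannot decrease, so $I$ is preserved. When a pair finishes, it is reachable and hence satisfies $\theta$. The verifier retains this fact and runs the other pair to the end. If the premise holds, the pairs agree, and $\theta(\pi_1,\rho_1)$ follows. ∎

Building the abstract game requires satisfiability queries, however, and not just evaluation. From now on we consider decidable predicates.

## 5 Hiding a Computation from Decidable Predicates

Fix a deterministic counter machine that computes $F_x(i)$ from the configuration $\mathit{start}(x,i)$. Let $\mathit{next}$ be its step function, which leaves halting and ill-formed configurations unchanged. Let $\mathit{yields}(c,g)$ state that $c$ is a halting configuration with output $g$. All three are definable in quantifier-free linear arithmetic.

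```
Check(i, g):
  A: if j ≤ 2r:  j ← j+1;  t ← ⋆ℕ;  c ← start(x,i);  goto B
     else:       (if f > r: ok ← 0);  g, j, f, t, c ← 0;  leave
  B: if t > 0:   t ← t−1;  c ← next(c);  goto B
     else:       (if ¬yields(c,g): f ← f+1);  goto A
```
*Fig. 2. The checking routine. Each of the four lines is one step.*

The routine in Fig. 2 performs $2r+1$ *trials*. The variable $j$ counts the trials begun, and $f$ counts those that failed. The guess is rejected if most trials fail.

In our programs, calls are inlined and `for` loops are unrolled. Initially $\mathit{ok}=1$ and all other data variables are $0$. We call $x$ and $r$ the *inputs*. A copy is *in block $i$* if it is at location A or B of `Check`$(i,\cdot)$. The programs terminate from every state, so the assumption that [4] makes on existential traces is met.

The first lemma says that the vote tolerates arbitrary contents of $t$ and $c$. A choice of $t$ in block $i$ is *sufficient* if the machine halts on $(x,i)$ within $t$ steps.

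**Lemma 1.** *Consider a copy in block $i$, in a possibly unreachable state. Suppose that $F_x(i)$ is defined and $m<r$.*

1. *If $g=F_x(i)$, $f\le m$, and all later choices of $t$ are sufficient, then $f\le m+1$ throughout the block, and the block does not clear $\mathit{ok}$.*
2. *If $g\ne F_x(i)$ and $j-f\le m$, then $j-f\le m+1$ throughout the block, and the block clears $\mathit{ok}$.*

*Proof.* In the first case, only a trial already in progress can fail, so $f\le m+1\le r$. In the second case, finishing a trial in progress does not increase $j-f$. Every later trial increments $j$ and then $f$. On leaving, $j\ge2r+1$, and so $f\ge 2r-m>r$. ∎

The second lemma says that alignment can still compare two checks.

**Lemma 2.** *Suppose two universal copies $\pi,\pi'$ are at location A of block $i$ with $j=f=0$, equal inputs and different guesses. Using quantifier-free linear predicates, the verifier can force that one of them clears $\mathit{ok}$ or that no final state is reached.*

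*Proof.* At location A the verifier maintains $j_\pi=j_{\pi'}\le f_\pi+f_{\pi'}$. It starts a trial in both copies and runs them in lock-step, keeping $c_\pi=c_{\pi'}$, until one timer is zero, say $t_\pi$. Then
$$\neg\mathit{yields}(c_\pi,g_\pi)\ \vee\ \mathit{yields}(c_{\pi'},g_\pi)$$
holds. This assertion is preserved while $\pi'$ alone runs down its timer, since $\mathit{next}$ fixes halting configurations. The guesses differ, so at least one copy fails the trial, which restores the invariant. After the last trial $f_\pi+f_{\pi'}\ge2r+1$, and one of the two counts exceeds $r$. ∎

The third lemma is our only use of decidability. A *pattern* $\kappa[e]$ is a Boolean combination of equations "variable = numeral" and "variable $=e$", where $e$ is a parameter. Each pattern is given a *rank* in $\mathbb N$ and a *table* $\beta\in\mathbb N^n$.

**Lemma 3.** *Let $\mathcal P$ be decidable, $W$ a union of abstract states, and $K$ a finite set of patterns. Suppose that for every $e$, some state in $W$ satisfies $\kappa[e]$ for some $\kappa\in K$. Then there are $e\in\mathbb N$, a pattern $\kappa\in K$ with table $\beta$, and a state $\mu\in W$ such that*

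1. *$\mu$ satisfies $\kappa[e]$;*
2. *$F_e(i)=\beta_i$ for $1\le i\le n$;*
3. *no state in $W$ satisfies $\kappa'[e]$ for a pattern $\kappa'\in K$ of higher rank.*

*Proof.* The set $W$ is a fixed Boolean combination of $\mathcal P$. Given $e$, we can therefore compute the patterns $\kappa\in K$ for which $W\wedge\kappa[e]$ is satisfiable. Select the first of maximal rank. Let $G(e,i)$ be the $i$th entry of its table, and $0$ for $i\notin\{1,\dots,n\}$. The recursion theorem gives an $e$ with $F_e=G(e,\cdot)$. Take the pattern selected for this $e$ and any model $\mu$ of $W\wedge\kappa[e]$. ∎

## 6 Copies for $k$-Safety

```
Up_n:                            Down_n:
  x, r ← ⋆ℕ                        x, r ← ⋆ℕ
  for i = 1, …, n:                 for i = n, …, 1:
    g ← ⋆{0,1};  s ← s ⊕ g           g ← ⋆{0,1};  s ← s ⊕ g
    Check(i, g)                      Check(i, g)
```
*Fig. 3. Two passes over the same blocks. A guess and the update of the bit $s$ form one step.*

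For the programs in Fig. 3, let
$$\varphi_n=\forall^{\mathtt{Up}_n}\pi.\ \forall^{\mathtt{Down}_n}\rho.\ \big(x_\pi=x_\rho\wedge r_\pi=r_\rho\wedge \mathit{ok}_\pi\wedge \mathit{ok}_\rho\wedge s_\pi=0\big)\rightarrow s_\rho=0 .$$
This specification is true, because an accepted guess in block $i$ equals $F_x(i)$. Define
$$N(a,b)=2\binom{a+b}{a}-2 .$$
Then $N(a,0)=N(0,b)=0$, and $N(a,b)=N(a-1,b)+N(a,b-1)+2$ for $a,b\ge1$.

**Theorem 2.** *Let $n,a,b\ge1$. If $n\le N(a,b)$, then $\varphi_n^{a,b}$ is provable with quantifier-free linear predicates. If $n>N(a,b)$, then it is not provable with any decidable set of predicates.*

**Game Construction.** We reduce the theorem to a finite game on a ladder. Its two rails are the following alternating sequences of edges and vertices:
$$u_0,U_1,u_1,\dots,U_n,u_n\qquad\text{and}\qquad d_n,D_n,d_{n-1},\dots,D_1,d_0 .$$
A *rung* joins $U_i$ and $D_i$, which together form *column $i$*. The four end edges have only one endpoint. They carry the fixed *claims* $u_0=d_n=u_n=0$ and $d_0=1$.

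Initially, $a$ up-pebbles lie on $u_0$ and $b$ down-pebbles lie on $d_n$. Each claims $0$ for its edge. In every round, the verifier advances one pebble by one place along its rail. Pebbles may share places and overtake each other.

- When a pebble with claim $s$ moves from an edge onto a vertex, the refuter picks a bit $g$. The pebble now claims $s$ for the incoming edge, $g$ for the rung, and $s\oplus g$ for the outgoing edge.
- When a pebble moves from a vertex onto an edge, it keeps only its claim for that edge.

A *conflict* consists of two different current claims for one edge. The verifier wins this *pebble game* if a conflict ever occurs. Theorem 2 follows from the next two lemmas, which are proved in full in Appendix A.

**Lemma 4.** *If the verifier wins the pebble game, then $\varphi_n^{a,b}$ is provable with quantifier-free linear predicates. Otherwise, it is not provable with any decidable set of predicates.*

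*Proof Sketch.* Pebbles represent copies, and vertices represent blocks. Every conflict leads either to a final sum that satisfies the body or to the situation of Lemma 2. Conversely, each winning position of the refuter gives a pattern, ranked by the number of guesses made. From the state provided by Lemma 3, we construct a $W$-run that reaches a higher rank or violates the body. ∎

**Lemma 5.** *The verifier wins the pebble game iff $n\le N(a,b)$.*

*Proof Sketch.* The verifier performs the search of Section 2.1. The refuter hides one violated parity constraint within a window of columns. The window shrinks only when opposite pebbles meet inside it, and each such meeting costs the verifier a pebble. ∎

**Consequences.** With $k=a+b$ copies in total, the best choice is $a=\lfloor k/2\rfloor$. The resulting thresholds increase strictly:

| Copies $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
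| Largest provable $n$ | 2 | 4 | 10 | 18 | 38 | 68 | 138 |

Together with $\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k)$, this gives the following.

**Corollary 1.** *For every $k\ge2$, some 2-safety specification is provable with $k+1$ copies and quantifier-free linear predicates, but not with at most $k$ copies and any decidable predicates. With decidable predicates, the least number of copies for $\varphi_n$ is $\log_2n+\frac12\log_2\log_2n+O(1)$.*

**Corollary 2.** *There is a true 2-safety specification $\varphi$ of two fixed terminating programs such that no $\varphi^{a,b}$ is provable with decidable predicates.*

*Proof.* Let the programs of Fig. 3 read $n$ as a third input and keep $i$ in a variable. Add $n_\pi=n_\rho$ to the antecedent of the specification. Given $a$ and $b$, apply the lower-bound proof with every copy reading $n=N(a,b)+1$. The patterns fix the values of $n$ and $i$ along with the program counter. ∎

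## 7 Copies Beyond $k$-Safety

We return to the refinement $\psi_n$ of Fig. 1. The first line of each program is a single step.

**Theorem 3.** *Let $n,a,b\ge1$. If $a\ge n$, then $\psi_n^{a,b}$ is provable with quantifier-free linear predicates. If $a<n$, then it is not provable with any decidable set of predicates, whatever the value of $b$.*

*Proof Sketch.* The upper bound is the strategy of Section 1.1. For the lower bound, we rank patterns by the number of existential copies that have guessed, and require each of them to be bound to fail. When another existential copy guesses, some block contains no universal copy. We change the table entry of that block to a value that no existential copy has guessed. This produces a pattern of higher rank, contradicting Lemma 3. Appendix B gives the full proof. ∎

**The Price of Clairvoyance.** Beutner and Finkbeiner describe the cooperation of reduction and witness strategy as a limited form of prophecy. Theorem 3 measures this limit: on these programs, each universal copy provides exactly one guess. A refinement loop that only adds predicates from a decidable theory therefore fails already on $\psi_2$. One duplicated quantifier makes linear predicates sufficient.

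## 8 Related Work

**Reductions and Witness Strategies.** Shemer et al. [16] and Farzan and Vandikas [10] search for a reduction together with an invariant. Beutner and Finkbeiner [4] add witness strategies, and Itzhaky et al. [13] encode the combined search in constrained Horn clauses. These methods take the number of copies from the specification. The lower bounds in [16] concern the cost of finding a proof, whereas ours concern its existence. Alignment completeness [14] asks whether a program logic captures the proofs that a class of alignments provides.

**Additional Traces.** The closest work is that of D'Osualdo et al. [8]. They give examples that lock-step reasoning cannot handle, and a logic that conjoins, projects and re-indexes traces. The idea that a proof may profit from a change of arity is theirs. We add exact bounds that hold against all schedulers and all decidable assertion languages.

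Duplicating an existential quantifier is analogous to multi-pebble simulation [9]. Strict hierarchies are known for thread-modular proofs [12] and for one-way multi-head automata [17]. The latter result also exploits reversed block orders, but its threshold is quadratic in the number of heads.

**Auxiliary Variables.** Apt et al. [2] show that an auxiliary coordinate makes computable assertions complete. Theorem 1 adapts this idea, with the larger pair of copies in that role. It also shows that arguments which exclude all computable invariants [2, 6] cannot yield Theorem 2. Prophecy variables [1, 5] add new state to the system and are outside the scope of our lower bounds. Indeed, if $\mathtt{Late}_n$ announced its guesses in advance, a lock-step proof would succeed.

**Parity Constraints.** Our ladder carries a Tseitin parity system, as in work on reordered parity formulas [7]. Moving a single violated constraint along a path is a standard technique for such systems; see, e.g., [11]. The binomial threshold arises because our pebbles move in only one direction, and its recurrence is a variant of the one in the egg-dropping puzzle.

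## 9 Conclusion

We have shown that the verification game of [4] becomes strictly stronger with every additional copy, and that no decidable refinement of the abstraction can make up for a missing one. For our two families, the required number of copies is known exactly and is the same for all decidable theories that contain linear arithmetic.

Our examples are built around a universal machine, so they do not show how often duplication is needed in practice. It also remains open which bounds survive when a proof may use a bounded amount of auxiliary state or additional observation points.

## A Proofs for Section 6

### Proof of Lemma 4

We associate a pebble with each copy. A copy in block $i$ is on vertex $U_i$ or $D_i$. It claims $s\oplus g$, $g$ and $s$ for the incoming edge, the rung and the outgoing edge, respectively. A copy outside all blocks is on the corresponding rail edge and claims $s$.

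**The verifier wins the pebble game.** The verifier first lets all copies read their inputs. Call a subsequent state *settled* if one of the following holds:

- two copies have different inputs;
- some copy has $\mathit{ok}=0$;
- some copy has made its last guess, and its $s$ contradicts the fixed claim on its last edge.

Every step preserves this property. A final state violates the body only if all inputs agree, all flags are $1$, all up-copies have $s=0$, and all down-copies have $s=1$. Hence the verifier wins from every settled state.

The verifier now follows its pebble strategy. To move a pebble onto a vertex, it schedules that copy's guess and lets the copy wait at location A with $j=f=0$. To move the pebble off, it schedules the copy until it leaves the block. If this never happens in the abstract game, the verifier wins. Otherwise a conflict eventually occurs, and there are three cases.

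- *The conflict is on a rung.* Lemma 2 leads to a settled state or to a play that never becomes final.
- *The conflict is on an end edge.* All claims for the first edge of a rail are $0$, so it is a last edge. Some pebble contradicts the fixed claim, and the state is settled.
- *The conflict is on an inner rail edge.* The verifier brings both pebbles to the vertex that follows this edge. If their guesses differ, they conflict on its rung. Otherwise they conflict on the next rail edge, and we repeat.

All assertions used are quantifier-free and linear.

**The refuter wins the pebble game.** Suppose that $\varphi_n^{a,b}$ is provable with a decidable set, and let $W$ satisfy (W1)–(W3). Put $r_0=(a+b)n+1$.

For each pebble position from which the refuter wins, we define a pattern. Its rank $m$ is the number of vertices entered so far, summed over all pebbles. Thus $m<r_0$. Its table entry $\beta_i$ is the value claimed for rung $i$, or $0$ if there is no claim. This is well defined because the position has no conflict. The pattern requires:

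- every copy is at the place of its pebble and makes the same claims;
- every copy is in its initial state, or has read $x=e$ and $r=r_0$ and has $\mathit{ok}=1$;
- copies inside a block have $f\le m$, and all others have $g=j=f=t=c=0$.

The initial state satisfies the pattern of the initial position for every $e$. Lemma 3 therefore gives $e$, a pattern with some rank $m$ and table $\beta$, and a state $\mu\in W$. Every copy in block $i$ of $\mu$ has $g=\beta_i=F_e(i)$.

Consider a $W$-run from $\mu$ in which we read $(e,r_0)$, choose sufficient timers, and guess according to the refuter's pebble strategy. If one step moves several pebbles, we present these moves to the strategy one after another. The pebble position then stays winning for the refuter.

Suppose that some step of the run contains a guess, and consider the state after the first such step. By Lemma 1(1), no copy has cleared $\mathit{ok}$, and every copy has $f\le m+1$. This state lies in $W$ and satisfies, for the same $e$, the pattern of its position. That pattern has rank at least $m+1$, contradicting Lemma 3(3).

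So the run reaches a final state without a further guess. By Lemma 1(1), all flags are $1$. Since there is no conflict, all up-copies have $s=0$ and all down-copies have $s=1$. All inputs agree, and all remaining data variables are $0$. This state violates the body, contradicting (W2). ∎

### Proof of Lemma 5

We call the pair $\{u_z,d_z\}$ *cut $z$*.

**The verifier wins if $n\le N(a,b)$.** We describe a strategy and derive a contradiction from the assumption that no conflict occurs. Under this assumption, every claimed edge has a unique value. If both edges of cut $z$ are claimed, let $\delta(z)$ be the sum of their values modulo 2.

A *stage* $(L,R,a',b')$, where $L\le R$ and $a',b'\ge1$, is a position in which

- $a'$ designated up-pebbles lie on $u_L$, and $b'$ designated down-pebbles lie on $d_R$;
- $d_L$ and $u_R$ carry fixed claims, or claims of other pebbles that will not be moved;
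- $\delta(L)\ne\delta(R)$ and $R-L\le N(a',b')$.

Every stage has $L<R$, and the initial position is a stage $(0,n,a,b)$.

If $R=L+1$, move one designated pebble of each kind into column $R$. They agree on the rung, so $\delta(L)=\delta(R)$, a contradiction.

Otherwise, the recurrence for $N$ gives a $z$ with $L<z<R$ and
$$z-1-L\le N(a'-1,b'),\qquad R-z-1\le N(a',b'-1).$$
Move one designated up-pebble to $U_z$ and one designated down-pebble to $D_{z+1}$. The claim on $u_L$ survives: either another designated pebble remains there, or $a'=1$ and hence $z=L+1$. Likewise, the claim on $d_R$ survives.

Now $\delta(z)$ is defined and differs from $\delta(L)$ or from $\delta(R)$. The cases are symmetric, so assume $\delta(z)\ne\delta(L)$. Gather all $b'$ designated down-pebbles on $D_{z+1}$. Move them all to $D_z$, and then to $d_{z-1}$. They agree on rung $z$ with the pebble on $U_z$, which stays in place.

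Hence $\delta(z-1)$ equals the former value of $\delta(z)$ and differs from $\delta(L)$. In particular $z-1>L$, so $N(a'-1,b')>0$ and $a'\ge2$. We have reached the stage $(L,z-1,a'-1,b')$. Since $R-L$ cannot decrease forever, a conflict must occur.

**The refuter wins if $n>N(a,b)$.** The refuter maintains a *window* consisting of columns $L+1,\dots,R$. Its *inner cuts* are the cuts $z$ with $L<z<R$. An up-pebble is *live* if it has not reached $u_R$, and a down-pebble is live if it has not reached $d_L$. A vertex is *free* if no pebble is on it. The invariant has three parts.

1. There are $a',b'\ge0$ with $R-L>N(a',b')$ such that at most $a'$ up-pebbles and $b'$ down-pebbles are live.
2. Every inner cut has an unclaimed edge.
3. The refuter holds a labelling of all edges by bits that agrees with all claims. Exactly one vertex, the *fault*, has an odd sum of incident labels. The fault is free and lies in the window.

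Part 3 excludes conflicts. Initially $(L,R,a',b')=(0,n,a,b)$, only $d_0$ has label $1$, and the fault is $D_1$. Moving a pebble off a vertex preserves the invariant. For the other moves we need two observations.

*Part 2 implies that the free vertices of the window are connected by unclaimed edges.* Consecutive columns are joined by an unclaimed edge, whose endpoints are free. Two free vertices in one column are joined by an unclaimed rung.

*Parts 1 and 2 imply that the window has a free vertex.* If it has an inner cut, take an endpoint of an unclaimed edge of that cut. Otherwise $R-L=1$, so $N(a',b')=0$. Then one kind of pebble has no live member, and its vertex in column $R$ is free.

Now suppose the verifier announces a move onto a vertex $w$. Which edges are claimed after the move does not depend on the refuter's answer, and at most one rail edge is newly claimed. If part 2 will still hold, keep the window.

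Otherwise, exactly one inner cut $z$ will have both edges claimed. The pebbles that claim them are live, so $a',b'\ge1$. By part 1,
$$(z-1-L)+(R-z-1)>N(a'-1,b')+N(a',b'-1).$$
If $z-1-L>N(a'-1,b')$, replace $R$ by $z-1$ and decrement $a'$. This is justified because an up-pebble that claims $u_z$ is no longer live. Otherwise $R-z-1>N(a',b'-1)$. Then replace $L$ by $z+1$ and decrement $b'$, since a down-pebble that claims $d_z$ is no longer live.

In every case, parts 1 and 2 hold after the move. By the second observation, the new window contains a vertex $v$ that is free after the move. So $v\neq w$, and $v$ is also free before the move.

By the first observation, a path of currently unclaimed edges leads from the fault to $v$. The refuter flips the labels along this path, which makes $v$ the fault. It then answers with the label of the rung at $w$. Since $w$ is not the fault, the new claims agree with the labelling, and part 3 is restored. ∎

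## B Proofs for Section 7

### Proof of Theorem 3

**The case $a\ge n$.** The verifier lets all universal copies read their inputs. If these differ, the premise will be false, and the verifier wins.

Otherwise, for each $i\le n$, it runs $\pi_i$ alone until this copy has just guessed $g_i$. The copy is then at location A of block $i$ with $j=f=t=c=0$. Next, the verifier schedules the first step of $\rho_1$. It restricts the successors to states in which $\rho_1$ has the common inputs and agrees with $\pi_i$ on $g_i$ for every $i\le n$. This restriction is valid, since $\rho_1$ chooses these values freely.

For $i=1,\dots,n$, the verifier runs $\pi_i$ and $\rho_1$ through block $i$ in lock-step. It restricts the successors to states in which they agree on $j,f,t,c$. This is valid because $\rho_1$ can repeat every choice of $t$. The two copies leave the block together, and $\rho_1$ clears $\mathit{ok}$ only if $\pi_i$ does.

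Finally, the verifier runs all remaining copies to the end. If the premise and $\mathit{ok}_{\pi_1}$ hold, then every $\pi_i$ has $\mathit{ok}=1$, and hence so does $\rho_1$. The inputs agree and all other data variables are $0$, so $\pi_1\equiv\rho_1$. A play that stays in one of these phases forever is also won by the verifier.

**The case $a<n$.** Suppose that $\psi_n^{a,b}$ is provable with a decidable set, and let $W$ satisfy (W1)–(W3). Put $r_0=b+1$, and let $\beta\in\{0,\dots,b\}^n$.

A universal copy is *$(m,\beta)$-healthy* if it is in its initial state, or if it has read $(e,r_0)$, has $\mathit{ok}=1$, and satisfies one of the following:

- it is outside all blocks, and all its other data variables are $0$;
- it is in a block $i$ with $g_i=\beta_i$ and $f\le m$, and its other guess variables are $0$.

An existential copy has *started* if it has left its initial location. A started copy is *$(m,\beta)$-doomed* if one of the following holds:

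- its inputs differ from $(e,r_0)$, or it has $\mathit{ok}=0$;
- for some $i$ with $g_i\ne\beta_i$, it has not yet reached block $i$;
- for some $i$ with $g_i\ne\beta_i$, it is in block $i$ with $j\le2r_0+1$ and $j-f\le m$.

Both notions are preserved when $m$ increases.

For $0\le m\le b$, the pattern $\kappa_{m,\beta}$ has rank $m$ and table $\beta$. It requires that

- all universal copies are $(m,\beta)$-healthy;
- exactly $m$ existential copies have started, and all of these are $(m,\beta)$-doomed;
- the other existential copies are in their initial state.

Since $j$ is bounded in the last case of the definition of doomed copies, all these conditions are Boolean combinations of the permitted equations.

The initial state satisfies every pattern of rank $0$. Lemma 3 gives $e$, a pattern $\kappa_{m,\beta}$ with $F_e(i)=\beta_i$ for $1\le i\le n$, and a state $\mu\in W$ that satisfies it. Consider a $W$-run from $\mu$ in which the universal copies read $(e,r_0)$, guess $\beta_i$ for block $i$, and choose sufficient timers.

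Since $m<r_0$, Lemma 1 applies. Note also that every block entered during the run is entered with $j=f=0$. The following therefore hold throughout the run.

- By Lemma 1(1), all universal copies are $(m+1,\beta)$-healthy.
- By Lemma 1(2), the $m$ existential copies that had started in $\mu$ are $(m+1,\beta)$-doomed, whatever they choose. In particular, a copy with inputs $(e,r_0)$ that leaves the block dooming it has $\mathit{ok}=0$ from then on.

Suppose $m=b$. In the final state, all universal copies agree and have inputs $(e,r_0)$ and $\mathit{ok}=1$. Every existential copy has different inputs or $\mathit{ok}=0$. The body is false, contradicting (W2).

So $m<b$, and further existential copies start during the run. Let $\mu'\in W$ be the state after the first step in which this happens. Let $m'>m$ be the number of started existential copies in $\mu'$.

Since $a<n$, some block $i$ contains no universal copy in $\mu'$. Choose a value in $\{0,\dots,b\}$ that differs from $g_i$ in each of the $b$ existential copies. Let $\beta'$ be $\beta$ with entry $i$ replaced by this value.

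In $\mu'$, the universal copies are $(m',\beta')$-healthy, because none of them is in block $i$. The previously started existential copies are $(m',\beta')$-doomed, because a guess that was wrong for $\beta$ is still wrong for $\beta'$. The newly started ones are in block $1$ with $j=f=0$ and $g_i\ne\beta'_i$, so they are doomed as well.

Thus $\mu'$ satisfies $\kappa_{m',\beta'}[e]$ with $m'>m$, contradicting Lemma 3(3). ∎
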